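\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\gm}{\mathbin{\#}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\Arg}{Arg}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dfc}{def}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\id}{id}
\DeclareMathOperator{\GL}{GL}
\DeclareMathOperator{\PGL}{PGL}
\DeclareMathOperator{\Hom}{Hom}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}

\title{Sharp thresholds for the stability of projectively equivariant layers}
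\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
B\"okman, Flinth and Kahl showed that a projectively equivariant linear layer is an intertwiner twisted by a character. We show that this classification survives large violations of equivariance. Suppose that the group acts unitarily on the output, and that a layer fails to be equivariant by an angle of at most $\delta$ at each input. If the layer is real, or complex and surjective, and $\delta<60^\circ$, then an exactly projectively equivariant linear layer agrees with it up to the angle $\delta$ at every input. Both the threshold and the error are optimal. For general complex layers the optimal threshold is $\arccos(1/\sqrt3)\approx54.7^\circ$, and we obtain the error $\delta+O(\delta^3)$. No bound depends on the group, the dimensions or the conditioning of the layer.
\end{abstract}

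Many quantities handled by neural networks are lines rather than vectors. Viewing rays of a camera and states of a quantum system are two examples. A symmetry of such data only requires a layer $A$ to satisfy
\begin{equation}\label{eq:intro}
A\rho_0(g)x \ \parallel\ \rho_1(g)Ax\qquad\text{for all group elements $g$ and inputs $x$},
\end{equation}
where $\rho_0$ and $\rho_1$ describe how inputs and outputs transform. The main theorem of \citet{bfk} classifies the linear solutions: they are equivariant in the ordinary sense, up to a character of a covering group. For rotations, and for permutations of tensors of low order, this leaves no solutions besides the familiar ones.

The classification needs \eqref{eq:intro} to hold exactly, which a layer that has learned its symmetry from data will rarely achieve. One may also hope that allowing an angle between the two sides of \eqref{eq:intro} makes room for essentially new layers. In this paper we determine the angle at which that first happens (Theorem~\ref{th:main}). Below it, every layer is close to one of the classified layers, and the comparison holds at each individual input.

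Results on almost invariant lines give such a statement when the input space has dimension one. For larger input spaces they yield either an estimate in Frobenius norm, which does not control individual inputs, or an equivariant map that need not be linear. We discuss them in Section~\ref{sec:earlier}. Our task is to make one linear map serve all inputs at once.

Section~\ref{sec:theory} states the theorem, settles the real case and discusses sharpness. Section~\ref{sec:average} treats general complex layers by constructing a character and averaging against it. Section~\ref{sec:surj} treats surjective layers with matrix geometric means. Table~\ref{tab:glossary} lists the notation, and the remaining proofs are in Appendix~\ref{app}.

\begin{table}[t]
\centering\footnotesize
\begin{tabular}{ll|ll}
\toprule
$\rho_0,\rho_1$ & Projective representations of $G$ & $\widehat\rho_0,\widehat\rho_1$ & Their lifts to $H$\\
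$H^*$ & Characters of $H$ & $U^\varepsilon$ & Intertwiners twisted by $\varepsilon$\\
$d(u,v)$ & Angle between two lines & $D(A,B)$ & Largest angle between $Ax$ and $Bx$\\
$\dfc(A)$ & Equivariance defect & $A^\varepsilon$ & Average of $A$ against $\varepsilon$\\
$\theta(u,v,w)$ & Phase of a triple of lines & $X\gm Y$ & Projective geometric mean\\
\bottomrule
\end{tabular}
\caption{Notation}\label{tab:glossary}
\end{table}

\section{Approximate projective equivariance}\label{sec:theory}

Throughout, $V$ and $W$ are finite-dimensional inner product spaces over $\F=\R$ or $\C$, and inner products are linear in the first argument. An arbitrary group $G$ acts through projective representations, that is, homomorphisms $\rho_0:G\to\PGL(V)$ and $\rho_1:G\to\PGL(W)$. We assume that $\rho_1$ is \emph{unitary}: each $\rho_1(g)$ has a representative that preserves the inner product. Nothing is assumed about $\rho_0$. The group acts on linear maps modulo scalars by $g\cdot A=\rho_1(g)A\rho_0(g)^{-1}$.

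Let us recall the exact theory. Suppose that $H$ is a covering group of $G$, and that $\widehat\rho_0,\widehat\rho_1$ are \emph{lifts}, meaning continuous linear representations of $H$ that induce $\rho_0,\rho_1$. Then $H$ acts linearly on $\Hom(V,W)$ by the same formula. Let $H^*$ be the group of continuous homomorphisms $\varepsilon:H\to\F\setminus\{0\}$, and put
\[
U^\varepsilon=\{B\in\Hom(V,W):h\cdot B=\varepsilon(h)B\text{ for all }h\in H\}.
\]
\citet{bfk} prove that the projectively equivariant linear maps are exactly the elements of $\bigcup_{\varepsilon\in H^*}U^\varepsilon$. If $H$ is compact, our assumption on $\rho_1$ holds for a suitable inner product, and a projection onto $U^\varepsilon$ is given by
\[
A^\varepsilon=\int_H\varepsilon(h)^{-1}\,h\cdot A\,\mathrm dh ,
\]
where $\mathrm dh$ is the normalized Haar measure.

We measure errors by the angle between lines, and compare two layers at their worst input:
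\[
d(u,v)=\arccos\frac{|\ip{u,v}|}{\|u\|\|v\|},\qquad D(A,B)=\sup_{x\in V}d(Ax,Bx).
\]
Here $d(0,0)=0$, and $d(u,v)=\pi/2$ if exactly one of the vectors is zero. Thus $D(A,B)<\pi/2$ forces $\ker A=\ker B$. A map with every nonzero vector as an eigenvector is scalar, so $D(A,B)=0$ only for proportional maps. On injective maps modulo scalars, $D$ is a continuous metric.

\begin{definition}
The \emph{defect} of a linear map $A:V\to W$ is
\[
\dfc(A)=\sup_{g\in G,\,x\in V}d\big(A\rho_0(g)x,\ \rho_1(g)Ax\big)=\sup_{g\in G}D(A,g\cdot A).
\]
The map is \emph{projectively equivariant} if its defect is zero.
\end{definition}

Since $\rho_1$ is unitary, $G$ preserves $D$. Hence $\dfc(A)$ is also the diameter of the orbit of $A$.

\begin{example}
Suppose that $A$ predicts an image point in homogeneous coordinates and that $G$ consists of camera rotations. We can rotate the input and then predict, or predict and then rotate. The defect is the largest angle between the two resulting viewing rays.
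\end{example}

\subsection{Almost equivariant linear maps}

A bound on $D(A,B)$ allows the phase that aligns $Bx$ with $Ax$ to vary with $x$. Linearity lets us use a single phase at no cost. This is a form of the minimax principle for operator angles \citep{gustafson,asplund}, and we include a proof in Appendix~\ref{app:phase}.

\begin{lemma}\label{lem:phase}
Let $r<\pi/2$. If $D(A,B)\le r$, there is $\lambda\in\F$ with $|\lambda|=1$ such that
\begin{equation}\label{eq:phase}
\re\big(\lambda\ip{Bx,Ax}\big)\ge\cos r\,\|Bx\|\|Ax\|\qquad\text{for all }x\in V.
\end{equation}
For injective $A$, the maps $B$ with $D(A,B)\le r$ are injective and form a compact set modulo scalars.
\end{lemma}

We can now state our main result.

\begin{theorem}\label{th:main}
Let $G$ be any group, let $\rho_1$ be unitary, and let $A:V\to W$ be a nonzero linear map with defect $\delta$. In each of the following cases, there is a projectively equivariant linear map $B:V\to W$ satisfying the stated bound.
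\begin{enumerate}
\item[(i)] If $\F=\R$ and $\delta<\pi/3$, then $D(A,B)\le\delta$.
\item[(ii)] If $\F=\C$ and $\delta<\arccos(1/\sqrt3)$, then
\[
D(A,B)\le\arctan\frac{2\sin\delta}{3\cos^2\delta-1}=\delta+\delta^3+O(\delta^5).
\]
\item[(iii)] If $\F=\C$, $A$ is surjective and $\delta<\pi/3$, then $D(A,B)\le\delta$.
\end{enumerate}
In particular, $\ker B=\ker A$. Given lifts to $H$, the map $B$ lies in $U^\varepsilon$ for some $\varepsilon\in H^*$. If $H$ is compact, one can take $B=A^\varepsilon$ in (i) and (ii).
\end{theorem}

At $\delta=0$ the maps $A$ and $B$ are proportional, and we are back at the exact classification. A defect of $10^\circ$ in (ii) gives an error below $10.4^\circ$.

\begin{proof}[Reductions, and proof of (i)]
Since $D(A,g\cdot A)<\pi/2$, the kernel of $A$ is invariant under $\rho_0$. Passing to the quotient, we assume from now on that $A$ is injective.

We next reduce to a compact group. Consider all pairs $(S,T)$ that represent $(\rho_0(g),\rho_1(g))$ for some $g$, with $|\det S|=1$ and $T$ unitary. They form a group. By Lemma~\ref{lem:phase}, the ratio of the largest to the smallest singular value of $TAS^{-1}$ is bounded over this group. The same then holds for $S$, so both $S$ and $S^{-1}$ are bounded. The closure of the group in $\GL(V)\times\GL(W)$ is therefore compact. It acts linearly on $V$ and unitarily on $W$, and by continuity $A$ still has defect $\delta$. A map that is projectively equivariant for this closure is so for $G$, and hence lies in some $U^\varepsilon$ for any given lifts.

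If lifts to a compact $H$ are given, we use the image of $H$ in $\GL(V)\times\GL(W)$ instead. It too acts unitarily on $W$, because $h\mapsto\|\widehat\rho_1(h)\|$ is a continuous homomorphism to the positive reals and so is trivial.

It thus suffices to prove (i) and (ii), with $B=A^\varepsilon$, for a compact matrix group $H$ with $\widehat\rho_1$ unitary. Write $e$ for its identity, $A_h=h\cdot A$ and $c=\cos\delta$. Note that
\begin{equation}\label{eq:shift}
\ip{A_{kg}\widehat\rho_0(k)x,\ A_{kh}\widehat\rho_0(k)x}=\ip{A_gx,A_hx}\qquad(g,h,k\in H).
\end{equation}

Let $\F=\R$. By Lemma~\ref{lem:phase}, the sign $\sigma(g,h)$ of $\ip{A_gx,A_hx}$ is the same for all $x\ne0$. By \eqref{eq:shift}, $\sigma(kg,kh)=\sigma(g,h)$. Put $\varepsilon(g)=\sigma(g,e)$, which is continuous in $g$. The vectors $\varepsilon(g)A_gx$ and $\varepsilon(h)A_hx$ each make an angle of at most $\delta$ with $Ax$. The angle between them is therefore at most $2\delta<\pi-\delta$. Their lines are within $\delta$ of each other, so that angle is in fact at most $\delta$. This says that $\sigma(g,h)=\varepsilon(g)\varepsilon(h)$. Consequently $\varepsilon(h)=\sigma(gh,g)=\varepsilon(gh)\varepsilon(g)$, and $\varepsilon$ is a character. Finally,
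\[
\ip{A^\varepsilon x,Ax}\ \ge\ c\,\|Ax\|\int_H\|A_hx\|\,\mathrm dh\ \ge\ c\,\|Ax\|\|A^\varepsilon x\|.
\]
The middle term is positive for $x\ne0$, so $A^\varepsilon x\neq0$ and $d(Ax,A^\varepsilon x)\le\delta$.
\end{proof}

Parts (ii) and (iii) are proved in Sections~\ref{sec:average} and~\ref{sec:surj}.

\subsection{The sharpness of the bounds}

\begin{proposition}\label{prop:sharp}
(a) In each of the three cases of Theorem~\ref{th:main}, there is a layer $A$ whose defect equals the threshold and for which $D(A,B)=\pi/2$ for every projectively equivariant linear $B$.

(b) Over either field, and for all $0<r<\delta<\pi/2$, there is an invertible layer $A$ with $\dfc(A)\le\delta$ such that $D(A,B)>r$ for every projectively equivariant linear $B$.

(c) If $\rho_1$ is not required to be unitary, there are nonzero layers of arbitrarily small defect for which the only projectively equivariant linear map is zero.

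The groups can be taken finite in all three statements.
\end{proposition}

The examples are given in Appendix~\ref{app:sharp}. They show that all three thresholds are optimal, that the errors in (i) and (iii) are optimal for every $\delta$, and that the error in (ii) is optimal up to $O(\delta^3)$.

\subsection{Which characters occur}

Let us apply the theorem to the three groups considered by \citet{bfk}. In each example, $A\ne0$ satisfies the hypothesis of (i) or (ii), and ``close'' refers to the corresponding bound.

\textbf{The rotation group.} Both $\mathrm{SO}(3)$ and its cover $\mathrm{SU}(2)$ are perfect, so they have only the trivial character. Hence $A$ is close to its plain group average $A^1$. In particular, relaxing rotation equivariance of real layers by an angle $\delta<60^\circ$ only admits layers that stay within $\delta$ of a linearly equivariant one.

\textbf{The permutation group.} Let $S_n$ permute the indices of $V=(\F^n)^{\otimes k}$ and $W=(\F^n)^{\otimes l}$, where $n\ge k+l+2$. Its characters are $1$ and $\mathrm{sgn}$, and $U^{\mathrm{sgn}}=\{0\}$ in this range \citep{bfk}. The map $B$ in the theorem is nonzero, so $A$ is again close to $A^1$.

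\textbf{The translation group.} Let $\Z_n$ shift the coordinates of $V=W=\C^n$. Each $U^\varepsilon$ consists of convolutions followed by a modulation $\diag(1,\omega,\dots,\omega^{n-1})$, with $\omega^n=1$ determined by $\varepsilon$. Thus $A$ is close to a modulated convolution. The character is needed here, since a nontrivial modulation has defect zero and plain average zero.

\section{A character for a complex layer}\label{sec:average}

Over $\R$, the aligning signs already form a character. Over $\C$, the phases from Lemma~\ref{lem:phase} need not be multiplicative. We must correct them, and then show that averaging with the corrected phases causes little cancellation at any input.

Fix $c=\cos\delta>1/\sqrt3$ and put $s=\sin\delta$. The Gram determinant of three unit vectors is nonnegative, which reads
\begin{equation}\label{eq:gram}
2\re\big(\ip{u,v}\ip{v,w}\ip{w,u}\big)\ge|\ip{u,v}|^2+|\ip{v,w}|^2+|\ip{w,u}|^2-1.
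\end{equation}
If the three lines are within $\delta$ of each other, the right side is positive. We can then define
\[
\theta(u,v,w)=\Arg\big(\ip{u,v}\ip{v,w}\ip{w,u}\big)\in(-\pi/2,\pi/2).
\]
This phase, which goes back to \citet{bargmann}, is continuous and alternating, and depends only on the lines. For four lines within $\delta$ of each other,
\begin{equation}\label{eq:cocycle}
\theta(u,v,w)=\theta(u,v,a)+\theta(v,w,a)+\theta(w,u,a).
\end{equation}
Indeed, the two sides agree modulo $2\pi$ and differ by less than $2\pi$.

The next lemma is the estimate that prevents cancellation. Its constant $\kappa$ is positive exactly below the threshold in Theorem~\ref{th:main}(ii).

\begin{lemma}\label{lem:four}
Let $u,v,a,w$ be unit vectors whose lines are within $\delta$ of each other. Suppose that $\re\ip{u,w}\ge c$ and $\re\ip{v,w}\ge c$. Then
\[
\Delta=\big(\theta(u,a,w)+\Arg\ip{u,w}\big)-\big(\theta(v,a,w)+\Arg\ip{v,w}\big)
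\]
satisfies $|\Delta|\le2\arccos\kappa$, where $\kappa=(3c^2-1)/(2c)\in(0,1]$.
\end{lemma}

\begin{proof}
Modulo $2\pi$, we have $\Delta\equiv\arg\ip{u,a}-\arg\ip{v,a}$. Multiplying $a$ by a phase does not change $\Delta$, so we may assume that
\[
\ip{u,a}=pe^{i\Delta/2},\qquad\ip{v,a}=qe^{-i\Delta/2},\qquad p,q\ge c.
\]
Put $y_\pm=\ip{v,a}u\pm\ip{u,a}v$. Then
\[
qu+pv=\cos(\Delta/2)\,y_++i\sin(\Delta/2)\,y_-.
\]
Clearly $\|y_+\|\le p+q$. The vector $y_-$ is orthogonal to $a$, and \eqref{eq:gram} gives
\[
\|y_-\|^2=p^2+q^2-2\re\big(\ip{u,v}\ip{v,a}\ip{a,u}\big)\le1-|\ip{u,v}|^2\le s^2.
\]
The component of $w$ orthogonal to $a$ has norm at most $s$, so $|\ip{y_-,w}|\le s^2$. It follows that
\[
c(p+q)\le\re\ip{qu+pv,w}\le|\cos(\Delta/2)|\,(p+q)+s^2.
\]
Since $p+q\ge2c$, we get $|\cos(\Delta/2)|\ge c-s^2/(2c)=\kappa$.

It remains to see that $|\Delta|<\pi$. Replace $u$ by $e^{-it\Arg\ip{u,w}}u$ and $v$ by $e^{-it\Arg\ip{v,w}}v$, for $0\le t\le1$. The hypotheses hold along this path and $\Delta$ varies continuously. By the estimate just proved, it never equals $\pm\pi$. At $t=1$ it is a difference of two values of $\theta$, and so lies in $(-\pi,\pi)$. Hence it also does at $t=0$.
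\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}(ii)]
We use the reductions of Section~\ref{sec:theory}, so $A$ is injective and $H$ is a compact matrix group.

\emph{Step 1: real-valued phases.} For $k\in H$, let $\lambda(k)$ be a phase satisfying \eqref{eq:phase} with $B=A_k$ and $r=\delta$. The condition is closed in the pair $(k,\lambda)$. Choosing the smallest possible argument in $[0,2\pi]$ therefore makes $\lambda$ a Borel function. By \eqref{eq:shift},
\begin{equation}\label{eq:aligned}
\re\big(\lambda(m^{-1}g)\ip{A_gx,A_mx}\big)\ge c\,\|A_gx\|\|A_mx\|\qquad(g,m\in H,\ x\in V).
\end{equation}
For $x\ne0$ and $g,h,m\in H$, define
\begin{align*}
p_x(g,h)&=\ip{A_gx,A_hx}/|\ip{A_gx,A_hx}|,\\
\gamma_x(g,m)&=\Arg\big(\lambda(m^{-1}g)\,p_x(g,m)\big)\in[-\delta,\delta],\\
\psi_x(g,h,m)&=\theta(A_gx,A_hx,A_mx)+\gamma_x(g,m)-\gamma_x(h,m),\\
\Psi_x(g,h)&=\int_H\psi_x(g,h,m)\,\mathrm dm.
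\end{align*}
These functions are bounded, Borel in the group variables and continuous in $x$. Multiplying out the phases gives
\begin{equation}\label{eq:psi}
e^{i\psi_x(g,h,m)}=p_x(g,h)\,\frac{\lambda(m^{-1}g)}{\lambda(m^{-1}h)}.
\end{equation}

\emph{Step 2: the character.} By \eqref{eq:psi}, the difference $\psi_x(g,h,m)-\psi_x(g,h,e)$ is independent of $x$ modulo $2\pi$. It is continuous on the connected set $V\setminus\{0\}$, so it is independent of $x$ as a real number. Integrating over $m$, the same holds for $\Psi_x(g,h)-\psi_x(g,h,e)$. Using \eqref{eq:psi} with $m=e$, we conclude that
\[
\chi(g,h)=p_x(g,h)\,e^{-i\Psi_x(g,h)}
\]
does not depend on $x$.

The substitution $(x,g,h,m)\mapsto(\widehat\rho_0(k)x,kg,kh,km)$ preserves $p$ and $\psi$. By invariance of the Haar measure, $\chi(kg,kh)=\chi(g,h)$. Moreover, $\Psi_x$ is antisymmetric, and \eqref{eq:cocycle} gives
\[
\Psi_x(g,h)+\Psi_x(h,k)+\Psi_x(k,g)=\theta(A_gx,A_hx,A_kx).
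\]
The right side is an argument of $p_x(g,h)p_x(h,k)p_x(k,g)$, so $\chi(g,h)\chi(h,k)=\chi(g,k)$. Hence the Borel function $\varepsilon(g)=\chi(g,e)$ satisfies
\[
\varepsilon(gh)=\chi(gh,g)\chi(g,e)=\varepsilon(h)\varepsilon(g).
\]
The map $B=\int_H\varepsilon(g)^{-1}A_g\,\mathrm dg$ therefore satisfies $h\cdot B=\varepsilon(h)B$ for all $h$.

\emph{Step 3: the estimate at a given input.} Fix $x$ with $\|Ax\|=1$. By the definition of $\varepsilon$,
\[
z(g):=\varepsilon(g)^{-1}\ip{A_gx,Ax}=|z(g)|\,e^{i\Psi_x(g,e)}.
\]
By \eqref{eq:aligned}, Lemma~\ref{lem:four} applies to the normalizations of
\[
u=\lambda(m^{-1}g)A_gx,\qquad v=\lambda(m^{-1}h)A_hx,\qquad a=Ax,\qquad w=A_mx.
\]
For these vectors, $\Delta=\psi_x(g,e,m)-\psi_x(h,e,m)$. Integrating over $m$ yields
\[
|\Psi_x(g,e)-\Psi_x(h,e)|\le2\arccos\kappa\qquad(g,h\in H).
\]
All the numbers $z(g)$ thus lie in one sector of half-angle $\arccos\kappa<\pi/2$, and
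\[
|\ip{Bx,Ax}|=\Big|\int_Hz(g)\,\mathrm dg\Big|\ge\kappa\int_H|z(g)|\,\mathrm dg>0.
\]
The component of $A_gx$ orthogonal to $Ax$ has norm at most $|z(g)|\tan\delta$. That of $Bx$ therefore has norm at most $\tan\delta\int_H|z(g)|\,\mathrm dg$. Dividing the two estimates,
\[
\tan d(Ax,Bx)\le\frac{\tan\delta}{\kappa}=\frac{2\sin\delta}{3\cos^2\delta-1}.
\]
Finally, $B\neq0$ and $h\cdot B=\varepsilon(h)B$ show that $\varepsilon$ is continuous. Thus $\varepsilon\in H^*$ and $B=A^\varepsilon$.
\end{proof}

\subsection{Relation to earlier work}\label{sec:earlier}

When $\dim V=1$, we are asking whether an almost invariant line is near an invariant one. \citet{kuzma} prove this for unitary groups on $\C^n$ when $1-\cos\delta<1/(3600n^{11})$, and \citet[Prop.~3.8]{chatterji} give a related dimension-free estimate. The angles $\pi/3$ and $\arccos(1/\sqrt3)$, with their extremal configurations, appear in the work of \citet{katz83,katz85} on filling radii and Jung's theorem in projective spaces. In the form given by \citet[Lemma~2.6]{zhao}, the projective Jung inequality puts a finite set of complex lines of diameter $\delta<\arccos(1/\sqrt3)$ in a ball of radius $\arccos\sqrt{\cos\delta}$. Identity \eqref{eq:cocycle} is the vanishing of what they call the four-point charge. We claim nothing new for $\dim V=1$.

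These results can be applied to a layer in two ways. One can regard $A$ as a vector in $\Hom(V,W)$ and obtain an estimate in Frobenius norm. Such an estimate does not control $D$: Appendix~\ref{app:sharp} exhibits unitary layers whose Frobenius angle to an equivariant layer tends to zero, while their $D$-distance to every equivariant layer is $\pi/2$. Alternatively, one can take a center of the lines spanned by $(g\cdot A)x$ separately for each $x$. The resulting map is in general not induced by a linear one. Indeed, Proposition~\ref{prop:sharp}(b) shows that linear maps cannot attain the Jung radius, which is about $\delta/\sqrt2$ for small $\delta$.

Averaging a layer over a linear representation is standard; see for instance \citet{elesedy}. So is averaging a cocycle over a compact group. The additional points in the proof above are that the character does not depend on the input, and the bound of Lemma~\ref{lem:four}.

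Theorem~\ref{th:main}(iii) is related to the conjugacy of nearby homomorphisms \citep{gkr}. \citet{miglioli} obtains optimal bounds for linear unitary representations from the convexity of operator norm balls in the unitary group. The next section follows the same general plan, but works modulo scalars and with layers that need not be unitary. It uses the geometric mean of accretive matrices and its integral formula \citep{drury}, as well as the idea that cones closed under sums and inverses are closed under such means \citep[see e.g.][]{bedrani}. The final fixed point argument is that of \citet{brodskii}.

\section{The optimal bound for surjective layers}\label{sec:surj}

The loss in part (ii) comes from correcting the phases before adding the maps $A_g$. For invertible maps we can avoid it, by using a mean whose projective class does not depend on the phases at all.

Let $X,Y:V\to W$ be invertible complex maps with $D(X,Y)<\pi/3$, and put $S=YX^{-1}$. By Lemma~\ref{lem:phase}, the spectrum of $S$ lies in a sector of opening less than $2\pi/3$. We can thus choose square roots of the eigenvalues so that the ratio of any two has positive real part. This choice is unique up to a common sign. It defines $S^{1/2}$ by the holomorphic functional calculus, and we set
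\[
X\gm Y=S^{1/2}X\qquad\text{modulo scalars.}
\]
Rescaling $X$ or $Y$ only rescales $S^{1/2}X$, so $\gm$ is an operation on projective classes. Since the functional calculus respects similarity, $(LXM)\gm(LYM)=L(X\gm Y)M$ for unitary $L$ and invertible $M$.

\begin{lemma}\label{lem:mean}
Let $X,Y,C$ be invertible, with $D(X,Y)<\pi/3$. Suppose that $D(X,C)\le r$ and $D(Y,C)\le r$, where $r<\pi/3$. Then $D(X\gm Y,C)\le r$. The inequality is strict if $D(X,C)<r$ or $D(Y,C)<r$.
\end{lemma}

The idea is to write $X\gm Y$ using only sums and inverses, both of which preserve \eqref{eq:phase} when the reference map is the identity. The details are in Appendix~\ref{app:mean}.

\begin{proof}[Proof of Theorem~\ref{th:main}(iii)]
After factoring out the kernel, $A$ is invertible. We work with classes of invertible maps. Call a set of classes \emph{admissible} if it is nonempty, compact, $G$-invariant, of diameter at most $\delta$, and closed under $\gm$.

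For a set $M$, let $M'$ consist of the classes within $\delta$ of every element of $M$. The orbit $O$ of $A$ has diameter $\delta$, so $O\subseteq O'$, and hence $O\subseteq O''\subseteq O'$. The last inclusion shows that $O''$ has diameter at most $\delta$. It is $G$-invariant, compact by Lemma~\ref{lem:phase}, and closed under $\gm$ by Lemma~\ref{lem:mean}. Thus $O''$ is admissible. By compactness and Zorn's lemma, it contains a minimal admissible set $M$.

Suppose that $M$ has diameter $r>0$. Cover it by open balls of radius $r$ with centers $Y_1,\dots,Y_n\in M$, and put
\[
Z=(\cdots((Y_1\gm Y_2)\gm Y_3)\cdots)\gm Y_n\in M.
\]
For $C\in M$, all the distances $D(Y_j,C)$ are at most $r$, and at least one is smaller. Lemma~\ref{lem:mean} gives $D(Z,C)<r$. By compactness, $t=\max_{C\in M}D(Z,C)<r$. The set
\[
\{X\in M:D(X,C)\le t\text{ for all }C\in M\}
\]
contains $Z$ and is admissible, again by Lemma~\ref{lem:mean}. Its diameter is at most $t<r$, which contradicts minimality.

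Hence $M$ consists of a single class $B$, which is fixed by $G$. Since $B\in O'$, we have $D(A,B)\le\delta$.
\end{proof}

Applied to the identity map, the argument compares two projective representations.

\begin{corollary}
Let $\rho_0,\rho_1$ be unitary projective representations of a group on $\C^n$. Suppose that $d(\rho_0(g)x,\rho_1(g)x)\le\delta<\pi/3$ for all $g$ and $x$. Then they are conjugate by a unitary $B$ with $d(Bx,x)\le\delta$ for all $x$.
\end{corollary}

\begin{proof}
Take $A=\id$ in the preceding proof. The classes of unitary maps in $O''$ form an admissible set, since the square root above is unitary when $S$ is. Choose $M$ inside this set.
\end{proof}

\section{Conclusion}

We have extended the classification of projectively equivariant linear layers to layers with a positive defect, and found the exact defects at which it breaks down. The approximation holds at every input, with an optimal error for real layers and for surjective complex layers. For general complex layers, the best possible error lies between $\delta$ and the bound in Theorem~\ref{th:main}(ii). We have not determined whether the cubic term in that bound is necessary.

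\appendix
\section{Omitted proofs}\label{app}

\subsection{Lemma~\ref{lem:phase}}\label{app:phase}

\begin{proof}
Put $c=\cos r$. The maps $A$ and $B$ have the same kernel, which we factor out. The case $A=0$ is trivial. Otherwise, give $V$ the inner product that makes $A$ an isometry. If $\F=\R$, the quadratic form $\ip{Bx,Ax}$ vanishes only at zero. It therefore has a constant sign, which we take as $\lambda$.

Let $\F=\C$. We claim that every positive semidefinite $Q$ of trace one satisfies
\begin{equation}\label{eq:density}
|\tr(A^*BQ)|\ge c\,\big(\tr(B^*BQ)\big)^{1/2}.
\end{equation}
For $Q$ of rank one this is the hypothesis, and we reduce to that case by the usual extreme point argument. Consider the compact convex set of positive semidefinite $R$ with $\tr R=1$ and $\tr(A^*BR)=\tr(A^*BQ)$. Choose an extreme point $R$ that maximizes $\tr(B^*BR)$ on this set. If $R$ had rank at least two, the Hermitian operators supported on its range would form a real space of dimension at least four. One of them, $Y\ne0$, would satisfy the three real equations $\tr Y=0$ and $\tr(A^*BY)=0$. Then $R\pm tY$ would belong to the set for small $t$, contradicting extremality. So $R$ has rank one, and \eqref{eq:density} for $R$ implies it for $Q$.

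Let $K\subseteq\C\times\R$ be the convex hull of the compact set $\{(\ip{Bx,Ax},\|Bx\|):\|x\|=1\}$. By \eqref{eq:density} and Jensen's inequality, $|z|\ge ct>0$ for all $(z,t)\in K$. The minimax theorem gives
\[
\max_{|\lambda|\le1}\ \min_{(z,t)\in K}\big(\re(\lambda z)-ct\big)=\min_{(z,t)\in K}\big(|z|-ct\big)\ge0.
\]
A maximizing $\lambda$ is nonzero, and $\lambda/|\lambda|$ satisfies \eqref{eq:phase}.

For compactness, take a sequence $B_n$ with $D(A,B_n)\le r$. Rescale so that $\|B_n\|=1$ and \eqref{eq:phase} holds with $\lambda=1$. A subsequence converges to some $B\ne0$ satisfying the same inequality, and we only need to show that $B$ is injective. Suppose that $Bx_0=0$ with $x_0\ne0$. Insert $x+tx_0$ in \eqref{eq:phase}, divide by $|t|$ and let $t\to\pm\infty$. This gives $\pm\re\ip{Bx,Ax_0}\ge c\|Bx\|\|Ax_0\|$ for both signs. Hence $Bx=0$ for all $x$, a contradiction.
\end{proof}

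\subsection{Lemma~\ref{lem:mean}}\label{app:mean}

\begin{proof}
Multiplying on the right by $C^{-1}$, we may assume that $V=W$ and $C=\id$. Let
\[
\mathcal K=\{T\in\GL(W):\re\ip{Ty,y}\ge\cos r\,\|Ty\|\|y\|\text{ for all }y\}.
\]
Call $T\in\mathcal K$ \emph{strict} if the inequality is strict for all $y\neq0$. By compactness of the unit sphere, a strict $T$ has $D(T,\id)<r$.

Substituting $T^{-1}y$ for $y$ shows that inversion preserves $\mathcal K$ and strictness. By the triangle inequality, $\mathcal K$ is closed under sums and absolutely convergent integrals with positive weights. The result is invertible because $\re\ip{Ty,y}>0$ for $y\neq0$. A sum is strict if one term is, and an integral of strict elements is strict.

By Lemma~\ref{lem:phase}, we can rescale $X$ and $Y$ to lie in $\mathcal K$. We can also make each of them strict if its distance to $\id$ is less than $r$. If $\mu$ is an eigenvalue of $S=YX^{-1}$, then $Yy=\mu Xy$ for some $y\ne0$. Hence $\mu=\ip{Yy,y}/\ip{Xy,y}$, and $|\Arg\mu|\le2r<2\pi/3$. The principal arguments of two eigenvalues thus differ by less than $4\pi/3$. Since $D(X,Y)<\pi/3$, their difference is also at distance less than $2\pi/3$ from $2\pi\Z$. Together, these facts show that it has absolute value less than $2\pi/3$. The principal square root is therefore a valid choice in the definition of $X\gm Y$.

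For $z\notin(-\infty,0]$, the principal root is $z^{1/2}=\frac1\pi\int_0^\infty z(t+z)^{-1}t^{-1/2}\,\mathrm dt$. Since $S(t+S)^{-1}X=(X^{-1}+tY^{-1})^{-1}$, we obtain
\[
S^{1/2}X=\frac1\pi\int_0^\infty\big(X^{-1}+tY^{-1}\big)^{-1}\,\frac{\mathrm dt}{\sqrt t}.
\]
This belongs to $\mathcal K$, and it is strict if $X$ or $Y$ is.
\end{proof}

\subsection{Proposition~\ref{prop:sharp}}\label{app:sharp}

\begin{proof}[Proof of (a) and (c)]
For case (i), let $\Z_3$ act trivially on $V=\R$ and by rotations through multiples of $2\pi/3$ on $W=\R^2$. The layer $At=(t,0)$ has defect $\pi/3$. No line in $W$ is invariant, so the only projectively equivariant linear map is zero. Conjugating the output representation by $\diag(1,\eta)$, $\eta>0$, changes the defect of this layer to $\arctan(\sqrt3\,\eta)$ and creates no invariant line. Letting $\eta\to0$ proves (c).

For case (ii), let $\Z_2^2$ act trivially on $V=\C$, and projectively on $W=\C^2$ by the identity and the Pauli matrices $\sigma_1,\sigma_2,\sigma_3$. Let $a$ be a unit vector with
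\[
aa^*=\tfrac12\big(\id+(\sigma_1+\sigma_2+\sigma_3)/\sqrt3\big).
\]
Then $\ip{\sigma_ja,a}=1/\sqrt3$ for each $j$, so $At=ta$ has defect $\arccos(1/\sqrt3)$. The Pauli matrices anticommute and thus have no common eigenvector. Again only the zero map is projectively equivariant.

For case (iii), let $n\ge2$ and $\omega=e^{2\pi i/3}$. Let $\Z_3$ act trivially on $V=\C^n$, and by the powers of $\diag(1,\dots,1,\omega)$ on $W=\C^n$. Since $\min_{0\le t\le1}|t+(1-t)\omega|=1/2$, the layer $A=\id$ has defect $\pi/3$. A projectively equivariant $B$ has its range in one eigenspace of the generator. It therefore has a nonzero kernel, and $D(A,B)=\pi/2$. Note that the Frobenius angle between $A$ and the equivariant layer $\diag(1,\dots,1,0)$ is only $\arcsin(n^{-1/2})$.
\end{proof}

\begin{proof}[Proof of (b)]
We find two inputs that every nearby equivariant layer must treat alike, and let $A$ turn them in opposite directions. In this proof, the \emph{Euclidean angle} between two vectors is the one defined by $\re\ip{\cdot,\cdot}$.

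Let $G=\Z_2^{2k}$, $k\ge2$, act on $E=\F^G$ by translations. Let $a\in E$ be the indicator of $0$, and let $b$ be the normalized bent function
\[
b(g)=2^{-k}(-1)^{g_1g_2+g_3g_4+\dots+g_{2k-1}g_{2k}}.
\]
For $h\ne0$, the function $g\mapsto b(g+h)b(g)$ is a multiple of a nontrivial character, so the translates of $b$ are orthonormal. Convolution with $b$ is therefore a unitary map $T$. It is a linear combination of translations, and $Ta=b$. For $g\ne0$, the unit vectors $a,b,ga,gb$ have mutual inner products $0$ or $\pm2^{-k}$.

Let $V=W=E\otimes\F^2$, with $G$ and $T$ acting on the first factor. Fix $t\in(r,\delta)$, write $P_v$ for the orthogonal projection onto the line of $v$, and define the unitary layer
\[
A=\exp\big(t(P_a-P_b)\otimes J\big),\qquad J=\begin{pmatrix}0&-1\\1&0\end{pmatrix}.
\]
The map $g\cdot A$ is given by the same formula with $ga,gb$ in place of $a,b$. If the four vectors were orthonormal, $A^{-1}(g\cdot A)$ would be an orthogonal direct sum of plane rotations through $0$ and $\pm t$. We would then have $\re\ip{(g\cdot A)x,Ax}\ge\cos t\,\|x\|^2$. Orthonormalizing moves the four vectors by $O(2^{-k})$, and so changes both operators by $O(2^{-k})$ in norm, uniformly in $g$. Hence $\dfc(A)\le t+o(1)$ as $k\to\infty$. In the same way, with $u=(1,0)$,
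\begin{equation}\label{eq:opposite}
A(a\otimes u)=a\otimes e^{tJ}u+o(1),\qquad T^{-1}A(b\otimes u)=a\otimes e^{-tJ}u+o(1).
\end{equation}
The Euclidean angle between these two vectors is $2t+o(1)$.

Let $B$ be projectively equivariant and put $r'=D(A,B)$. We may assume that $r'<\pi/2$. By Lemma~\ref{lem:phase}, we can rescale $B$ so that the Euclidean angle between $Bx$ and $Ax$ is at most $r'$ for every $x\ne0$. The same then holds for $g\cdot B$ and $g\cdot A$. By the exact classification, $g\cdot B=\varepsilon(g)B$ with $\varepsilon(g)=\pm1$. Given $g\ne0$, choose $x\ne0$ orthogonal to $\operatorname{span}\{a,b,ga,gb\}\otimes\F^2$. Then $Ax=(g\cdot A)x=x$, so both $\re\ip{Bx,x}$ and $\varepsilon(g)\re\ip{Bx,x}$ are positive. Hence $\varepsilon=1$.

It follows that $B$ commutes with all translations, and thus with $T$. The vector $B(a\otimes u)=T^{-1}B(b\otimes u)$ is then within Euclidean angle $r'$ of both vectors in \eqref{eq:opposite}. By the triangle inequality, $r'\ge t-o(1)$, where the error does not depend on $B$. For large $k$, we therefore have $\dfc(A)\le\delta$ and $D(A,B)>r$ for all such $B$.
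\end{proof}

\end{document}
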